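\documentclass[acmsmall,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,enumitem}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\pre}{\preccurlyeq}
\newcommand{\crit}{\mathsf{C}}
\newcommand{\up}{\mathrm{up}}

\begin{document}

\title{TraSt: Parallel Order Maintenance for Structured Futures with Constant-Time Queries and Near-Linear Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamic race detector must decide, while a parallel program runs, whether one instruction precedes another. For fork-join programs this can be done in parallel with constant overhead. For programs that also use $k$ \emph{structured futures} (each awaited at most once, through a handle obtained without a race), the best known parallel algorithm with constant-time queries pays an additive $k^2$ in work.

We reduce this term to $O(k\log^3 k)$ in expectation. Our algorithm, \defn{TraSt}, answers every query correctly in worst-case constant time. Consider $P$ synchronous processors with unit-cost fetch-and-add and an idealized greedy scheduler that batches updates. A computation with work $W$ and span $S$ then runs, with order maintenance and on-the-fly race detection, in expected time
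$O((W+k\log^3k)/P+S+\min(S,k)\log^2k)$.
This is work-efficient for up to $W/\log^3 W$ futures, where the previous bound allowed $\sqrt W$. We show that no fixed number of linear orders describes precedence in these computations. However, two orders do describe it within each class of a random coloring, and each vertex needs to know only logarithmically many classes.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A determinacy race is a pair of accesses to one location, at least one of them a write, that the program leaves unordered. Dynamic detectors find races by asking, at each access, whether some earlier instruction precedes the current one in the computation graph. The \defn{order maintenance} structure that answers these questions is consulted constantly. It should therefore answer in constant time, add little work, and let the program run in parallel.

For nested fork-join programs these goals have been met. WSP-Order~\cite{wsp} runs a computation with work $W$ and span $S$ in expected time $O(W/P+S)$ on $P$ processors. DePa, by Westrick, Wang, and Acar~\cite{depa}, is a much simpler scheme whose query cost is the nesting depth divided by the word size. It reduces each query to a single \emph{critical vertex}, found among the suspended ancestors of the running task. Its authors note that the known bounds lose their constant overhead once programs use futures.

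A future is a task whose handle can be stored, passed around, and awaited outside the scope that created it. Unrestricted futures can express any dag, so attention has turned to \emph{structured} futures~\cite{herlihy,multibags}, which are awaited at most once and whose handles are not raced on. For these, MultiBags~\cite{multibags} has inverse-Ackermann overhead, but it must run the program serially in depth-first order. The best parallel algorithm we know of, SF-Order~\cite{sforder}, has constant-time queries and takes time $O((W+k^2)/P+S\log k)$ for $k$ futures. That bound is work-efficient only when $k=O(\sqrt W)$. Is the quadratic term the price of running in parallel?

We show that it is not. Our algorithm, \defn{TraSt} (for \textbf{tra}ils and \textbf{st}acks), has worst-case constant-time queries and expected running time
\[
O\!\left(\frac{W+k\log^3 k}{P}+S+\min(S,k)\log^2 k\right)
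\]
(Theorem~\ref{thm:main}). Ordinary forks do not count towards $k$. Two qualifications apply to the comparison with SF-Order. Our span term can be larger by a factor of $\log k$. Also, our time bound is for a synchronous machine with unit-cost fetch-and-add and, as in Brent's bound, does not charge for scheduling. We do not analyze work stealing.

The starting point is that critical vertices survive the addition of structured futures. Each vertex has a \emph{stack} of spawns above it and a \emph{trail} of vertices that wait for it. As Utterback et al.~\cite{multibags} showed in other terms, $u$ precedes $v$ exactly when the trail of $u$ meets the stack of $v$. A depth-first execution has one stack at a time, so union-find can test this. A parallel execution has many stacks, and a trail may have advanced far past the meeting point by the time of the query.

We never search for the meeting point itself. We prove that two linear orders decide precedence between any two vertices that have a common ``feeder'', and we color every vertex by a random feeder. Each trail and each stack then sees $O(\log k)$ colors, and one word-parallel search finds the color of the meeting point. Two more searches extend this to a growing graph.

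The contributions are the following.
\begin{itemize}
\item A structure theorem for computations with structured futures, and a proof that $\Omega(\log k)$ linear orders are needed to describe them globally (Sections~\ref{sec:trails} and~\ref{sec:precedence}).
\item A batch-parallel order maintenance structure with constant-time queries, which accepts the vertices in any topological order (Sections~\ref{sec:static}--\ref{sec:cost}).
\item A reduction that charges only futures for this structure, and the resulting bounds for order maintenance and race detection (Section~\ref{sec:sched}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Tasks and Dags}
A \defn{task} is a path of unit-time vertices. We write $x^-$ and $x^+$ for the vertices before and after $x$ in its task. A computation starts with one root task. A \defn{spawn} vertex creates a task and has an edge to its first vertex. A \defn{get} vertex awaits a task and has an edge from its last vertex. By padding, we assume that spawns and gets are never consecutive and are never first or last in a task. We write $u\pre v$ if the dag has a path, possibly empty, from $u$ to $v$. The \defn{work} $W$ is the number of vertices, and the \defn{span} $S$ is the number on a longest path.

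\paragraph{Structured Futures}
All computations in this paper are \defn{structured}~\cite{multibags,sforder}. This means that each task is awaited at most once, and that if $g$ awaits the task spawned at $c$, then $c^+\pre g^-$. (The handle is returned to $c^+$ and is needed at $g^-$.)

Each spawn is declared to be a fork or a future. The task created by a \defn{fork} is awaited by its creator, at a get called a \defn{join}, and the fork-join pairs within a task are properly nested. A \defn{future} may be awaited by another task, or never. We let $k$ be the number of futures.

\paragraph{Machine Model}
We use $P$ synchronous word-RAM processors with word size $\omega=\Theta(\log W)$ and a source of random bits. Concurrent reads, concurrent writes (with an arbitrary winner), and fetch-and-add have unit cost. Fetch-and-add is used only in Section~\ref{sec:sched}. Parallel loops add constant span. Following Brent~\cite{brent}, we do not charge for assigning ready work to processors, so a subroutine with work $w$ and span $d$ takes time $O(w/P+d)$. In bounds, $\log x$ means $\log_2(x+2)$. In any forest, a node counts as its own ancestor and descendant.

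\paragraph{Tools}
Sorting~\cite{cole}, pointer jumping, and computing traversal orders and subtree minima in a forest~\cite{tv} each take $O(n\log n)$ work and $O(\log n)$ span. A \defn{fusion node}~\cite{pt} stores $s=O(\omega)$ keys of $O(\omega)$ bits, with associated data, in $O(s)$ words. It is built in $O(s)$ time and finds the largest key not exceeding a query in $O(1)$ time. We also use a batched form of partial rebuilding~\cite{overmars}.

\begin{lemma}[Labeled Lists]
\label{lem:list}
Suppose a list grows to $N$ items by batches, each of which inserts sequences after distinct existing items. The list can be kept in a search tree of height $O(\log N)$, with increasing labels of $O(\log N)$ bits, using $O(\log N)$ span per batch. The total work and the total number of label changes are $O(N\log N)$.
\end{lemma}
\begin{proof}
Label the node with root path $p$ by the binary fraction $0.p1$. Call a node balanced if each child's subtree holds at most $3/4$ of its own. To process a batch, hang each sequence in its gap as a perfectly balanced tree, mark its ancestors, and recompute their sizes. Then rebuild the topmost unbalanced subtrees perfectly. All traversals are parallel recursions of depth $O(\log N)$, and rebuilding a subtree of size $s$ takes $O(s)$ work. When the root of that subtree was last built, the sizes of its children differed by at most one, so $\Omega(s)$ items have been inserted below it since. Each item is charged in this way by $O(\log N)$ ancestors.
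\end{proof}

\section{TraSt Algorithm}
\label{sec:algo}

This section makes no distinction between forks and futures.

\subsection{Trails and Stacks}
\label{sec:trails}

Let $a(x)$ be the spawn that created the task of $x$. Let $b(x)$ be $x^+$ or, if $x$ is last in its task, the get that awaits the task. Either may be undefined. The \defn{stack} of $x$ is $x,a(x),a(a(x)),\dots$, and its \defn{trail} is $x,b(x),b(b(x)),\dots$. The \defn{eager order} $<$ is the preorder of the forest with parent map $a$, with siblings in task order. It is the order of a serial execution that treats every spawn as a call.

The next lemma is essentially due to Utterback et al.~\cite[Lemma 4.4]{multibags}.

\begin{lemma}
\label{lem:meet}
(1) $u\pre v$ if and only if the trail of $u$ meets the stack of $v$.
(2) In eager order, $b(x)$ comes after every $a$-descendant of $x$.
\end{lemma}
\begin{proof}
(1) The ``if'' direction is clear. For the other, induct on $v$ in topological order. If $u\ne v$, then $u\pre x$ for an in-neighbor $x$ of $v$, and the trail of $u$ meets the stack of $x$.
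\begin{itemize}
\item If $x=a(v)$, the stack of $x$ is part of the stack of $v$.
\item If $x=v^-$, the trail either contains $x$, and hence $v$, or meets the stack of $a(x)=a(v)$.
\item If $x$ ends the task awaited by $v$, the trail either contains $x$, and hence $v$, or meets the stack of $a(x)$. In the latter case $u\pre a(x)\pre v^-$, and the previous case applies.
\end{itemize}
(2) Induct on $b(x)$ in topological order. The claim is clear if $b(x)=x^+$. Otherwise $g=b(x)$ awaits the task spawned at $c=a(x)$. By induction, $<$ increases along a path from $c^+$ to $g^-$. Every descendant $y$ of $x$ descends from $c$, so $y<c^+\le g^-<g$.
\end{proof}

We will apply our data structures to contracted graphs and to pieces of graphs, so we isolate the properties that they need.

\begin{definition}
A \defn{two-forest order} is a finite set with a linear order $<$ and partial maps $a,b$ such that:
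\begin{enumerate}[label=(F\arabic*)]
\item $a$ is the parent map of a forest, and each subtree is an interval of $<$ that begins at its root;
\item $b(x)$ comes after every $a$-descendant of $x$;
\item the relation ``the trail of $u$ meets the stack of $v$'', written $u\pre v$, is transitive.
\end{enumerate}
For $u\le v$, the \defn{critical vertex} $\crit(u,v)$ is the last vertex $z$ on the trail of $u$ with $z\le v$.
\end{definition}

By Lemma~\ref{lem:meet}, every structured computation is a two-forest order.

\begin{lemma}
\label{lem:crit}
If $u\pre v$, then $u\le v$, and the trail of $u$ meets the stack of $v$ at $\crit(u,v)$.
\end{lemma}
\begin{proof}
A common vertex $z$ has $u\le z\le v$. If $b(z)$ exists, then $b(z)>v$ by (F2).
\end{proof}

Precedence in a fork-join computation is the intersection of two linear orders~\cite{nudler,sporder}. Nothing of this kind holds for structured futures.

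\begin{proposition}
\label{prop:orders}
Suppose that every computation with at most $k$ structured futures has $d$ linear orders such that $u\pre v$ is a fixed function of the $d$ comparisons of $u$ with $v$. Then $d=\Omega(\log k)$.
\end{proposition}
\begin{proof}
A $0/1$ matrix $M$ is \emph{$\Gamma$-free} if $M_{ij}=M_{i'j}=M_{ij'}=1$ with $i<i'$ and $j<j'$ implies $M_{i'j'}=1$. There are $2^{\Omega(m\log^2m)}$ such $m\times m$ matrices~\cite{spinrad}. Given one, let the root spawn futures $U_1,\dots,U_m$ and then, for each column $j$ in turn, the first future of a chain. The chain consists of a future $F_{ij}$ for each $1$ in the column, in decreasing order of $i$, followed by a future $V_j$. Each $F_{ij}$ awaits the previous future of row $i$ (initially $U_i$), spawns the next future of its chain, and ends.

This computation is structured. The condition is clear for futures spawned by the root. If $F_{ij}$ is spawned by $F_{i'j}$ and awaited by $F_{ij'}$, then $F_{i'j'}$ exists, and the required path follows row $i'$ and then column $j'$.

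By Lemma~\ref{lem:meet}, the start of $U_i$ precedes the start of $V_j$ exactly when $M_{ij}=1$. Hence $((2m)!)^d\ge 2^{\Omega(m\log^2m)}$, and we may take $m=\Theta(\sqrt k)$.
\end{proof}

\subsection{Identifying Precedence}
\label{sec:precedence}

Fix a two-forest order, and consider the depth-first traversal of the forest $a$ that enters vertices in the order $<$. A \defn{time} is a position in this traversal; it has nothing to do with the actual schedule. By (F2), $b(x)$ is entered after $x$ is left.

Write $x\to y$ if $y$ is $a(x)$ or $b(x)$, and say that $x$ \defn{feeds} $y$ if there is a possibly empty $\to$-path from $x$ to $y$. Leaving times increase along such a path. Feeding differs from precedence, since $a$ points backwards in the dag and $b$ points forwards.

For $x$ entered by time $t$, let $r_t(x)$ be the last vertex on its trail that is entered by time $t$. Call $x$ \defn{live} if $r_t(x)=x$. Let $T_t$ be the forest on the live vertices in which the parent of $x$ is $r_t(a(x))$. This is a forest because a parent is left later than its child. A vertex $v$ that has been entered but not left is live, and its ancestors in $T_t$ are exactly its stack.

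\begin{lemma}
\label{lem:anc}
If there is a $\to$-path from $x$ to $y$ whose vertices are all entered by time $t$, then $r_t(y)$ is an ancestor of $r_t(x)$ in $T_t$.
\end{lemma}
\begin{proof}
It suffices to treat one step. If $y=b(x)$, then $r_t(y)=r_t(x)$. For $y=a(x)$, induct on $x$ in decreasing order of leaving time. If $x$ is live, the claim is the definition of $T_t$.

Otherwise $b(x)$ is entered by time $t$. Since $a(x)\pre x\pre b(x)$, (F3) gives a vertex $m$ on both the trail of $a(x)$ and the stack of $b(x)$. Every vertex of that stack is entered by time $t$ and left after $x$. By induction along the stack, $r_t(m)$ is an ancestor of $r_t(b(x))$. Finally, $r_t(m)=r_t(a(x))$ and $r_t(b(x))=r_t(x)$.
\end{proof}

Define the \defn{lazy order} $<_L$ as the postorder of the forest with parent map $b$, where siblings, and likewise roots, are listed in decreasing order of leaving time. Informally, it runs a task only when the task is awaited.

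\begin{lemma}
\label{lem:lazy}
If $r_t(y)$ is a proper ancestor of $r_t(x)$ in $T_t$, then $y<_L x$.
\end{lemma}
\begin{proof}
Since $r_t(x)\ne r_t(y)$, the two trails share no vertex entered by time $t$. Let $t'\ge t$ be the time just before their first common vertex is entered, or the end of the traversal if there is none. Then $r_{t'}(x)$ and $r_{t'}(y)$ are distinct siblings, or distinct roots, in the forest $b$.

Each edge of $T_t$ is a $\to$-path through vertices entered by time $t$. So by Lemma~\ref{lem:anc}, $r_{t'}(y)$ is an ancestor of $r_{t'}(x)$ in $T_{t'}$, and it is therefore left later. Its $b$-subtree, which contains $y$, is listed before that of $r_{t'}(x)$, which contains $x$.
\end{proof}

\begin{theorem}[Two Orders Suffice Locally]
\label{thm:local}
If $u\pre v$, then $u\le v$ and $u\le_L v$. The converse holds whenever some vertex feeds both $u$ and $v$.
\end{theorem}
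\begin{proof}
Suppose $u\pre v$ and let $z=\crit(u,v)$. Then $u\le_L z$, because $z$ is a $b$-ancestor of $u$. Just after $v$ is entered, $z$ is an ancestor of $v$ in $T_t$, so $z\le_L v$ by Lemma~\ref{lem:lazy}.

Conversely, suppose that $\lambda$ feeds both vertices, that $u\le v$, and that $u\not\pre v$. As $u$ is not on the stack of $v$, it is left before $v$ is entered. Let $t$ be the time just before $v$ is left. Every vertex on the paths from $\lambda$ to $u$ and to $v$ is left no later than $v$, and so is entered by time $t$. By Lemma~\ref{lem:anc}, both $r_t(u)$ and $r_t(v)=v$ are ancestors of $r_t(\lambda)$. One of them is therefore an ancestor of the other. The ancestors of $v$ form its stack, which the trail of $u$ avoids. Thus $v$ is a proper ancestor of $r_t(u)$, and $v<_L u$ by Lemma~\ref{lem:lazy}.
\end{proof}

\subsection{Static Labels}
\label{sec:static}

Give the $n$ vertices distinct priorities in uniformly random order. The \defn{color} of a vertex is its feeder of minimum priority. Theorem~\ref{thm:local} applies to any two vertices of one color. Computing the colors is a reachability problem in a dag that may be very deep, but Lemma~\ref{lem:anc} makes it parallel.

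\begin{lemma}
\label{lem:colors}
The colors can be computed in $O(n\log^2n)$ work and $O(\log^2n)$ span.
\end{lemma}
\begin{proof}
Number the vertices by leaving time. We solve a more general problem. Given an interval $I$ of this numbering and values $f$ on $I$, we compute for each $y\in I$ the minimum of $f$ over the feeders of $y$ in $I$. Note that a $\to$-path between vertices of $I$ stays in $I$.

Split $I$ into halves $I_1$ and $I_2$, and let $t$ be the time just after the last vertex of $I_1$ is left. \emph{Prune} the edge $x\to a(x)$ whenever $b(x)$ is entered by time $t$. Each $x\in I_1$ keeps at most one edge into $I_1$, so these edges form a forest. All $b$-edges remain, as do all edges out of live vertices. Hence $x$ still reaches every ancestor of $r_t(x)$ in $T_t$.

We claim that pruning preserves reachability from $I_1$ to $I_2$. Consider a path from $x\in I_1$ that crosses into $I_2$ along $p\to q$. If $q$ is entered by time $t$, then it is live, and it is an ancestor of $r_t(x)$ by Lemma~\ref{lem:anc}. Otherwise $q=b(p)$, so $p$ is live, and $p$ is an ancestor of $r_t(x)$ by the same lemma. In both cases $x$ still reaches $q$. No edge out of $I_2$ is pruned, which proves the claim.

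Now compute the subtree minima of $f$ in the forest on $I_1$. Lower each $f(q)$, for $q\in I_2$, to the smallest subtree minimum of a vertex $p\in I_1$ with an unpruned edge $p\to q$, if that is smaller. Then recurse on both halves in parallel. Each level of the recursion takes $O(n\log n)$ work and $O(\log n)$ span.
\end{proof}

\begin{theorem}[Static Labels]
\label{thm:static}
Given a two-forest order on $n$ vertices with constant-time comparisons under $<$, one can build a structure of $O(\log n)$ words per vertex that decides $u\pre v$ in $O(1)$ worst-case time. The construction takes $O(n\log^2n)$ expected work and $O(\log^2 n)$ expected span.
\end{theorem}
\begin{proof}
Along a trail or a stack, the sets of feeders grow. So each color occupies one contiguous run, and the number of runs is at most the number $X$ of prefix minima of a random permutation of length $n$. We have $\mathbb E[2^X]=\prod_{i=1}^n(1+1/i)=n+1$. By Markov's inequality and a union bound, with probability at least $1/2$ all $2n$ trails and stacks have at most $2\log_2(n+1)+2$ runs.

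Compute both orders and the colors. By pointer jumping, find for each vertex the first vertex of a different color on its trail, and likewise on its stack. Each vertex follows these pointers, and we restart with new priorities if the bound on runs is exceeded. Each vertex then stores two fusion nodes. One holds the first vertex of every run of its trail, keyed by position in $<$. The other holds the first vertex of every run of its stack, keyed by color.

To answer a query, let $u'$ be the last stored trail vertex of $u$ with $u'\le v$. Let $v'$ be the stored stack vertex of $v$ with the color of $u'$. Answer yes if both exist, $u'\le v'$, and $u'\le_L v'$.

If we answer yes, then $u\pre u'\pre v'\pre v$ by Theorem~\ref{thm:local}. If $u\pre v$, then $u'$ begins the run that contains $z=\crit(u,v)$. As $z$ is on the stack of $v$, the vertex $v'$ exists and $u'\pre z\pre v'$. By Theorem~\ref{thm:local} we answer yes.
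\end{proof}

\subsection{Algorithm}
\label{sec:dynamic}

We now let a two-forest order be \defn{revealed in batches}. Each vertex has at most two $b$-children. A vertex $x$ arrives with pointers to $a(x)$ and to its $b$-children, all of which belong to earlier batches. Revealed vertices can be compared under $<$ in constant time. We write $N$ for the number of vertices revealed so far.

\paragraph{Windows}
As in the logarithmic method~\cite{bentley}, we group consecutive batches into \defn{windows} $Y_1,Y_2,\dots$, oldest first. A new batch starts a window $Y$, which absorbs the preceding window for as long as that window has at most $2|Y|$ vertices. There are thus $O(\log N)$ windows.

Batch numbers increase along trails and decrease along stacks. So if two vertices of $Y$ are related by $a$-ancestry or by $\pre$, the paths that witness this lie in $Y$. Restricting $a$ and $b$ to $Y$ therefore gives a two-forest order with the same precedence relation. We keep the structure of Theorem~\ref{thm:static} for each window.

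Each vertex $v$ also stores its window number and a table. The entry $\up_j(v)$ is the first vertex of its stack that lies in $Y_j$, if there is one.

\paragraph{Segments}
The \defn{rank} of $x$ is $\lfloor\log_2 s\rfloor$, where $s$ is the size of its $b$-subtree. It is known when $x$ arrives. At most one $b$-child of $x$ has the same rank as $x$, so the $b$-edges between equal ranks divide the vertices into paths, which we call \defn{segments}. We maintain two families of sets of revealed vertices:
\begin{itemize}
\item for each vertex $u$, the set $R(u)$ holds the first vertex of the trail of $u$ in each segment that the trail meets;
\item for each segment $h$, the set $Q(h)$ holds the first vertex of $h$ in each window that $h$ meets.
\end{itemize}
Every such set has $O(\log N)$ elements.

\paragraph{Searching the Sets}
Fusion nodes need integer keys, but positions in $<$ change as vertices arrive, and one vertex may belong to many sets. We therefore give each membership of a vertex in a set its own \defn{token}. Each vertex also has one main token. All tokens are kept in one labeled list (Lemma~\ref{lem:list}), after a sentinel. They are sorted by vertex and then by set, with the main token last. Tokens of expired memberships stay in the list.

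Each set keeps the labels of its current tokens in a fusion node, which is rebuilt whenever the set or one of these labels changes. Searching with the label of the main token of $v$ finds the last element of the set that is at most $v$.

\paragraph{Queries}
To decide $u\pre v$, perform the following steps, answering no if a required vertex does not exist.
\begin{enumerate}
\item Let $u_1$ be the last element of $R(u)$ with $u_1\le v$, and let $h$ be its segment.
\item Let $q$ be the last element of $Q(h)$ with $q\le v$, and let $u_2=\max(u_1,q)$.
\item Let $Y_j$ be the window of $u_2$. Ask its static structure whether $u_2\pre\up_j(v)$.
\end{enumerate}

\begin{theorem}[TraSt Correctness]
\label{thm:correct}
For any two revealed vertices, the query is correct and takes $O(1)$ worst-case time.
\end{theorem}
\begin{proof}
The time bound is immediate. The vertex $u_2$ is on the trail of $u$, and $\up_j(v)$ is on the stack of $v$. So a positive answer is correct by transitivity.

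Suppose $u\pre v$ and let $z=\crit(u,v)$. It is revealed, being on the stack of $v$. Since $z$ is the last trail vertex that is at most $v$, the segment $h$ contains $z$, and $q$ is the first vertex of $h$ in the window of $z$. Then $u_2$ lies between $q$ and $z$ on $h$, so $z\in Y_j$. Hence $\up_j(v)$ exists and $u_2\pre z\pre\up_j(v)$.
\end{proof}

\subsection{Cost Analysis}
\label{sec:cost}

\begin{theorem}[TraSt Update Cost]
\label{thm:cost}
Revealing $N$ vertices in batches takes $O(N\log^3N)$ expected work in total and $O(N\log N)$ words of space. A batch that brings the total to $N$ has expected span $O(\log^2N)$.
\end{theorem}
\begin{proof}
\emph{Windows.} Each batch builds one window. A window that is absorbed becomes part of one at least $3/2$ times as large, so the sizes of all windows ever built sum to $O(N\log N)$. Theorem~\ref{thm:static} then gives the stated work and span. Each build uses fresh random bits, so this holds however the batches are chosen.

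Older windows do not change, so only vertices of the new window need new tables. Such a vertex $v$ finds, by pointer jumping, the first vertex of its stack outside the window. It copies that vertex's table and adds $v$ as the entry for the new window. The first vertex of each segment $h$ in the new window updates $Q(h)$. These steps take $O(\log N)$ work per vertex of the window and $O(\log N)$ span.

\emph{Segments.} A segment of rank $r$ keeps the $b$-subtree of its latest vertex in an array of capacity $2^{r+1}$. A new vertex $x$ takes over the array of its child of equal rank, or allocates one if there is no such child. It appends itself and sets $R(x)=\{x\}$. In parallel it copies in the arrays of its children of lower rank, and adds $x$ to $R(u)$ for every copied $u$. A vertex is copied only when the rank along its trail increases. This takes $O(N\log N)$ work overall and constant span per batch.

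\emph{Tokens.} The sets $R(u)$ create $O(N\log N)$ tokens. Since windows only merge, a vertex can join a set $Q(h)$ only when it arrives, so these sets create at most $N$ more. New tokens are sorted and then located in the search tree, using $O(\log N)$ work each and $O(\log N)$ span. By Lemma~\ref{lem:list} there are $O(N\log^2N)$ label changes. Each affects at most one fusion node, which is rebuilt in $O(\log N)$ time by a processor elected with a concurrent write. The total is $O(N\log^3N)$ work, with $O(\log N)$ span per batch.

The static structures, tables, arrays, and tokens each occupy $O(N\log N)$ words.
\end{proof}

\section{Integration with Fork-Join and Scheduling}
\label{sec:sched}

Applied to the whole computation, Theorem~\ref{thm:cost} would cost $O(W\log^3W)$. We instead apply it to $O(k)$ vertices and handle the rest with two linear orders.

\subsection{The Skeleton}

The \defn{skeleton} $K$ consists of the spawns and gets of futures, together with each join whose two $b$-children both have such a vertex in their $b$-subtrees. These joins are branching points of a forest with at most $2k$ leaves, so $|K|\le4k$.

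For $x\in K$, let $\kappa(x)=x$. For $x\notin K$, at most one $b$-child of $x$ has $\kappa$ defined, and $x$ inherits that value if there is one. The trail of a skeleton vertex then contains $x$ exactly when $\kappa(x)$ is defined and the trail contains $\kappa(x)$.

Let $\sigma(x)=\kappa(x)$ if this is defined, and $\sigma(x)=\sigma(a(x))$ otherwise. Undefined arguments give undefined values. For $y\in K$, let $a_K(y)=\sigma(a(y))$, and let $b_K(y)$ be the next skeleton vertex on its trail.

\begin{lemma}
\label{lem:skeleton}
$(K,<,a_K,b_K)$ is a two-forest order. For $y\in K$ and any vertex $v$, we have $y\pre v$ if and only if $\sigma(v)$ is defined and $y$ precedes $\sigma(v)$ in this order.
\end{lemma}
\begin{proof}
Let $Z(y)=\{z:\kappa(z)=y\}$, which is the part of the trail of $y$ before $b_K(y)$. We claim that if $z$ and $z'=b(z)$ both lie in $Z(y)$, then
\begin{enumerate}[label=(\roman*)]
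\item $\sigma(a(z))=\sigma(a(z'))$, and
\item no skeleton vertex lies after the $a$-subtree of $z$ and before $z'$.
\end{enumerate}
Both are immediate if $z'=z^+$. Otherwise $z'$ is a get outside $K$, hence a join, and its fork $c=a(z)$ is in the same task as $z'$. Let $p=(z')^-$. Since $z'\notin K$ and $\kappa(z)$ is defined, no skeleton vertex has $p$ on its trail. As $p$ is on the trail of $c$, the value $\kappa(c)$ is undefined. Thus $\sigma(c)=\sigma(a(c))=\sigma(a(z'))$, which is (i).

The vertices in question in (ii) are those from $c^+$ to $p$ in that task, and their $a$-descendants. We show by induction on depth that all of them have $p$ on their trails. This is clear from $c^+$ to $p$. A spawn $x$ for which it holds is outside $K$, and so is a fork. Its join has the same depth and, by proper nesting, is also a vertex in question. That join lies on the trail of every $a$-child of $x$. This proves (ii).

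By (i), $a_K(\kappa(z))=\sigma(a(z))$ whenever $\kappa(z)$ is defined. So the stack of $\sigma(v)$ in $K$ consists of the defined values $\kappa(z)$ for $z$ on the stack of $v$. The trail of $y$ contains such a $z$ exactly when it contains $\kappa(z)$, which proves the second statement of the lemma. Since $\sigma$ is the identity on $K$, it also proves (F3).

Finally, the $a_K$-descendants of $y$ are the skeleton vertices in the $a$-subtrees of the vertices of $Z(y)$. By (ii) they form an interval of $K$ that begins at $y$. By Lemma~\ref{lem:meet}(2) they all come before $b_K(y)$. This gives (F1) and (F2).
\end{proof}

When a vertex $x$ becomes ready, we can compute $\kappa(x)$ and $\sigma(x)$, and test whether $x\in K$, in constant time. If $x\in K$, its $b_K$-children are the values of $\kappa$ at its $b$-children.

\subsection{Regions}

Let $F$ be a future or the root task. Its \defn{region} consists of $F$ and the tasks created from it by chains of forks. Its \defn{scope} is the set of $v$ with $c<v<c^+$, where $c$ spawned $F$. The scope of the root is everything.

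Let $<_H$ be the order of a serial execution that treats futures as calls but runs each forked task just before its join. In a computation without futures, $u\pre v$ if and only if $u\le v$ and $u\le_H v$; these are the English and Hebrew orders~\cite{nudler,sporder}. The following case split is similar to the one in SF-Order~\cite{sforder}.

\begin{lemma}
\label{lem:region}
Let $u$ be in the region of $F$. Then $u\pre v$ if and only if
\begin{enumerate}
\item $v$ is in the scope of $F$, $u\le v$, and $u\le_H v$; or
\item $F$ is awaited by a get $g$ with $g\pre v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The trail of $u$ runs inside the region to the end of $F$, and then continues as the trail of $g$, if $g$ exists. It suffices to show that the first part meets the stack of $v$ exactly when (1) holds.

If $v$ is outside the scope, its stack avoids the region. Otherwise let $v^*$ be the first vertex of its stack in the region. View the region as a fork-join computation, with future operations as ordinary vertices. By Lemma~\ref{lem:meet}, the first part of the trail meets the stack exactly when $u$ precedes $v^*$ in that computation, that is, when $u\le v^*$ and $u\le_H v^*$. If $v\ne v^*$, then $v^*$ spawns a future. In both orders, $v$ then lies in a block of vertices outside the region that immediately follows $v^*$. So replacing $v^*$ by $v$ changes neither comparison.
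\end{proof}

\subsection{The Scheduler}

Execution proceeds in \defn{program steps}, which pause for maintenance. A ready skeleton vertex \defn{waits} until it has been revealed to the structure of Section~\ref{sec:dynamic}. Every ready vertex that is not waiting is \defn{eligible}. A program step executes any $P$ eligible vertices, or all of them (possibly none) if there are fewer.

\paragraph{Maintaining the Skeleton}
Waiting vertices are collected in an array by fetch-and-add. Let $N$ count the skeleton vertices that are revealed or waiting. As soon as some vertex has waited at least $\log^2N$ program steps, we reveal all waiting vertices as one batch. This is a valid batch, because the $a_K$-parent and the $b_K$-children of a ready vertex have already executed. When the get of a future is revealed, we record it with that future.

\paragraph{Maintaining the Two Orders}
We keep $<$ and $<_H$ as lists. When $x$ executes, it inserts the following items directly after itself, where $f$ is the first vertex of the task that $x$ spawns. A future spawn inserts $f,x^+$ in both lists. A fork inserts $f,x^+$ in the first list, and $x^+,f$, and its join in the second. Any other vertex inserts $x^+$, if it exists, wherever it is missing. Every vertex is thus in both lists by the time it is ready.

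Each list uses a synchronous version of the two-level scheme of~\cite{dietz,wsp}. It is cut into groups, which form a labeled list (Lemma~\ref{lem:list}). The items of a group are the leaves of a binary tree, and each stores its group and its root path padded with zeros. To insert after $x$, we split its leaf, with $x$ on the left. This changes no existing label, and simultaneous insertions touch different leaves.

After every $\omega$ program steps, we flatten each group whose depth has come to exceed $2\omega$. We cut it into as few balanced groups of at most $\omega$ items as possible. Depths grow by $O(1)$ per step and so remain $O(\omega)$. Comparisons therefore take constant time, and each such phase has span $O(\omega)$. A flattened group has received at least $\omega$ insertions since it was formed, and these make up at least half its size. So flattening takes $O(W)$ work in total and creates $O(W/\omega)$ groups, whose labeled list costs $O(W)$.

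\begin{theorem}[Main Theorem]
\label{thm:main}
In the model of Section~\ref{sec:prelim}, a computation with work $W$, span $S$, any number of forks, and $k$ structured futures can be executed in expected time
\[
O\!\left(\frac{W+k\log^3 k}{P}+S+\min(S,k)\log^2 k\right)
\]
with $O(W+k\log k)$ additional words, so that the following holds. In any program step, for any vertices $u$ and $v$ that have executed or are executing, $u\pre v$ can be decided in $O(1)$ worst-case time without writing to shared memory.
\end{theorem}
\begin{proof}
Each vertex stores its region, and a query applies Lemma~\ref{lem:region}. Condition (1) takes at most four list comparisons. If no get of $F$ has been revealed, condition (2) is false. Otherwise Lemma~\ref{lem:skeleton} reduces it to one query on the revealed skeleton, which takes constant time by Theorem~\ref{thm:correct}.

Let $\tau$ be the number of program steps. At most $W/P$ of them execute $P$ vertices. To count the others, start from the last vertex executed and repeatedly move to the in-neighbor executed last. At the start of every step, some vertex of this path is ready and unexecuted. In a step with an idle processor, that vertex either executes or is waiting. The path has at most $S$ vertices, of which at most $\min(S,4k)$ wait, each for $O(\log^2k)$ steps. Hence
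\[
\tau=O(W/P+S+\min(S,k)\log^2k).
\]

A list phase has span $O(\omega)$ and comes $\omega$ steps after the previous one. A skeleton batch has expected span $O(\log^2N)$ and comes at least $\log^2N$ steps after the previous one. So all maintenance has expected span $O(\tau)$. By Theorem~\ref{thm:cost} and the analysis of the lists, it takes $O(W+k\log^3k)$ expected work and $O(W+k\log k)$ space. Brent's bound completes the proof.
\end{proof}

\begin{corollary}[Race Detection]
In the same model, and given constant-time access to a shadow record for each memory location, such a computation can be checked for determinacy races within the time bound of Theorem~\ref{thm:main}. A race is reported if and only if the executed computation has one. It is reported in the first program step by which both accesses of some race have executed.
\end{corollary}
\begin{proof}
As in~\cite{multibags}, each location keeps its last writer and an array of the readers since that write. Accesses in one step are pairwise unordered. So writers first stamp their locations, and any access that sees another vertex's stamp from the same step reports a race.

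Otherwise each access checks that the last writer precedes it. A reader then appends itself to the array, using fetch-and-add and, when needed, a geometric resizing by parallel copy. A writer checks all stored readers in parallel, empties the array, and becomes the last writer. This adds constant amortized work per access and constant span per step.

A failed check exhibits a race. If no check has failed, the writes to each location form a chain, and each read is ordered after the previous write and before the next. Then all conflicting pairs executed so far are ordered.
\end{proof}

\section{Related Work}
\label{sec:related}

For fork-join programs, the English and Hebrew orders of Nudler and Rudolph~\cite{nudler} underlie both SP-order~\cite{sporder} and its parallel successor WSP-Order~\cite{wsp}. Two orders also suffice for two-dimensional pipelines~\cite{twod}. Proposition~\ref{prop:orders} shows that this approach cannot cover structured futures by itself.

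DePa~\cite{depa} uses local labels in place of global orders. We take from it the idea of deciding a query at a critical vertex among the ancestors of a task. DePa needs no synchronization for queries and stores little beyond the active tasks. TraSt handles a larger class of programs, but it has global maintenance phases and keeps the history of the computation. Its pauses are a simple form of implicit batching~\cite{batcher}.

For unrestricted futures, Agrawal et al.~\cite{nearly} give a serial algorithm with time $O(W+k^2)$, where $k$ counts future operations. F-Order~\cite{forder} is parallel, and it also has an additive $k^2$ in its work. Our results do not apply to unrestricted futures.

For structured futures, the closest results are MultiBags~\cite{multibags} and SF-Order~\cite{sforder}, whose bounds appear in Section~\ref{sec:intro}. The classes of vertices with equal $r_t$ are the bags of MultiBags. Our analysis arranges these bags in a forest and shows that ancestry in the forest persists. That fact yields both Theorem~\ref{thm:local} and the parallel coloring. Labeling a vertex by the random minimum of a reachability set is due to Cohen~\cite{cohen}.

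\paragraph{Labels for $\Gamma$-Free Matrices}
Spinrad~\cite{spinrad} counted $\Gamma$-free matrices. Chakraborty and Jo~\cite{cj} recently gave optimal $O(\log^2n)$-bit labels for them, with constant-time queries. Lemmas~\ref{lem:anc} and~\ref{lem:lazy} imply that the precedence matrix of a two-forest order is $\Gamma$-free, with rows in decreasing lazy order and columns in eager order. The existence of labels as short as those of Theorem~\ref{thm:static} thus also follows from their work. Order maintenance needs more than existence. The labels must be built from the sparse graph, in near-linear work and polylogarithmic span, although the matrix may have $\Theta(n^2)$ ones. They must also be kept usable as the graph grows.

\section{Conclusion}
\label{sec:conc}

Structured futures do not require a quadratic overhead in order to have both constant-time precedence queries and parallel execution. In an idealized synchronous model, TraSt provides both with $O(k\log^3k)$ expected work beyond a constant factor, and it yields a race detector with the same bound. We have not implemented it. It remains open how far the logarithmic factors can be lowered, and whether the same bound holds under an asynchronous work-stealing scheduler.

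\begin{thebibliography}{99}
\bibitem{nearly} K. Agrawal, J. Devietti, J. T. Fineman, I-T. A. Lee, R. Utterback, and C. Xu. Race detection and reachability in nearly series-parallel DAGs. SODA 2018.
\bibitem{batcher} K. Agrawal, J. T. Fineman, K. Lu, B. Sheridan, J. Sukha, and R. Utterback. Provably good scheduling for parallel programs that use data structures through implicit batching. SPAA 2014.
\bibitem{sporder} M. A. Bender, J. T. Fineman, S. Gilbert, and C. E. Leiserson. On-the-fly maintenance of series-parallel relationships in fork-join multithreaded programs. SPAA 2004.
\bibitem{bentley} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1(4), 1980.
\bibitem{brent} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21(2), 1974.
\bibitem{cj} S. Chakraborty and S. Jo. Optimal labeling schemes for $\Gamma$-free matrices. arXiv:2610.29184, 2026.
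\bibitem{cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.} 55(3), 1997.
\bibitem{cole} R. Cole. Parallel merge sort. \emph{SIAM J. Comput.} 17(4), 1988.
\bibitem{dietz} P. F. Dietz and D. D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.
\bibitem{herlihy} M. Herlihy and Z. Liu. Well-structured futures and cache locality. PPoPP 2014.
\bibitem{nudler} I. Nudler and L. Rudolph. Tools for the efficient development of efficient parallel programs. First Israeli Conference on Computer Systems Engineering, 1986.
\bibitem{overmars} M. H. Overmars. \emph{The Design of Dynamic Data Structures}. LNCS 156, Springer, 1983.
\bibitem{pt} M. P\u{a}tra\c{s}cu and M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. FOCS 2014.
\bibitem{spinrad} J. P. Spinrad. Nonredundant 1's in $\Gamma$-free matrices. \emph{SIAM J. Discrete Math.} 8(2), 1995.
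\bibitem{tv} R. E. Tarjan and U. Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.} 14(4), 1985.
\bibitem{wsp} R. Utterback, K. Agrawal, J. T. Fineman, and I-T. A. Lee. Provably good and practically efficient parallel race detection for fork-join programs. SPAA 2016.
\bibitem{multibags} R. Utterback, K. Agrawal, J. T. Fineman, and I-T. A. Lee. Efficient race detection with futures. PPoPP 2019. arXiv:1901.00622.
\bibitem{depa} S. Westrick, L. Wang, and U. A. Acar. DePa: Simple, provably efficient, and practical order maintenance for task parallelism. arXiv:2204.14168, 2022.
\bibitem{sforder} Y. Xu, K. Agrawal, and I-T. A. Lee. Efficient parallel determinacy race detection for structured futures. SPAA 2021.
\bibitem{twod} Y. Xu, I-T. A. Lee, and K. Agrawal. Efficient parallel determinacy race detection for two-dimensional dags. PPoPP 2018.
\bibitem{forder} Y. Xu, K. Singer, and I-T. A. Lee. Parallel determinacy race detection for futures. PPoPP 2020.
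\end{thebibliography}

\end{document}
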